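\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,a4wide}

\begin{document}

\title{\LARGE \bf Which communication networks make a constant-spacing vehicle chain string stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a chain of acceleration-controlled vehicles that must keep constant distances behind an uncontrolled leader, each vehicle measuring only the gap to its predecessor. Identical controllers with short-range communication are known to be string unstable. We determine what communication is needed instead. For every network whose links have fixed latencies and are otherwise ideal, we give a formula, exact up to universal factors, for the smallest peak gain from disturbances to spacing errors over all deterministic controllers, including nonlinear and heterogeneous ones. We do the same for the $(L_2,l_2)$ gain on a class of networks that contains all unidirectional and all symmetric ones. If the latency across $n$ vehicles in such a network is of order $n^\alpha$, then $(L_2,l_2)$ string stability is achievable exactly for $\alpha\le 1/4$, and peak string stability exactly for $\alpha<1/2$. A common bus of fixed width achieves neither, even with event-driven priorities. A bus that can be cut into segments achieves both, with one real number per segment and time slot. For disturbances of known amplitude, one bit per segment and slot keeps all errors bounded independently of the chain length.
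\end{abstract}

\section{Introduction}

Automated vehicles can use a road more efficiently by driving close together. The simplest way to do so is for each vehicle to measure the gap to its predecessor and hold it at a constant value. The chain is \emph{string stable} if the effect of disturbances on these gaps stays bounded as vehicles are added (\cite{SH}).

Most of what is known about this problem is negative. Identical linear controllers fail when they use only the nearest gaps (\cite{SPH,BH}), and the obstruction persists for large classes of linear controllers with limited communication (\cite{YDR,MB}). \cite{FSa} showed that several kinds of imperfect linear communication between consecutive vehicles do not remove it. In \cite{FSb}, they extended the impossibility to all identical discrete-time controllers with communication of bounded range. The usual remedies change the problem. Time headway uses absolute velocity and gives up constant spacing (\cite{KM,FSa}). Leader following requires each vehicle to know its position or velocity relative to the leader.

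At the other extreme, instantaneous and perfect communication makes the problem trivial, since each vehicle can add up the gaps ahead of it. Between the two extremes, the results we know concern particular controller structures. They treat delayed leader information (\cite{Liu,PMM}), relayed control inputs (\cite{Sab}), increasing communication range (\cite{WZD}) and heterogeneous tuning (\cite{Pates}). They do not say which networks make string stability possible. \cite{FSa} end on one instance of this question: could an event-driven bus change the picture, and what should it carry when only local distances are measured?

The present paper answers both the general question and this instance, for digital links whose imperfections are delay and limited access. First, we express the best achievable gain, up to universal factors, in terms of the latencies of the network. We do this for the peak gain on every network, and for the $(L_2,l_2)$ gain when information travels towards the leader no faster than away from it. The lower bounds hold for all deterministic controllers, and linear time-invariant controllers attain them. Second, we show that a bus of fixed width does not give string stability, whereas a bus that can be cut into segments does. The useful messages are weighted sums of gaps over nested blocks of vehicles, sent less often for longer blocks. Section \ref{sec:res} states the results, after Section \ref{sec:set} has fixed the setting.

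Several of our tools come from other areas. Rewriting a network controller as a function of delayed disturbances is standard (\cite{BV,RCL}). The nested disturbances in the peak lower bound adapt an argument from clock synchronization (\cite{FL,LLW}). The matching upper bound uses the equivalence of Carleson and sparse families (see \cite{Han}), in the form of a flow problem. The contrast between the two buses has a counterpart in parallel computing, where combining $N$ numbers on a line takes time $\sqrt N$ with a common bus (\cite{Stout,Bok}) and $\log N$ with a reconfigurable one (\cite{Mil}).

\section{Problem Setting}\label{sec:set}

\subsection{Open-loop model and control objective}

Vehicles $i=0,1,\dots,N$ deviate by $x_i\in\mathbb R$ from their nominal positions, with
\begin{equation}\label{eq:plant}
\ddot x_i=u_i+d_i\,,\qquad u_0=0\,.
\end{equation}
Here $u_i$ is the control input and $d_i$ a disturbance. The leader is not controlled, so $d_0$ includes its maneuvers. The chain starts from rest and all signals vanish for $t<0$.

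Write $(\nabla y)_i=y_{i-1}-y_i$ for $i=1,\dots,N$. The spacing errors are $e=\nabla x$, and we call $e_i$ \emph{gap $i$}. With $w=\nabla d$,
\begin{equation}\label{eq:gap}
\ddot e_i=u_{i-1}-u_i+w_i\,.
\end{equation}
We use the norms $\Vert y\Vert_2^2=\sum_i\int y_i(t)^2\,dt$ and $\Vert y\Vert_\infty=\sup_{i,t}|y_i(t)|$.

\medskip\noindent\textbf{Definition 1 [$(L_2,l_2)$ string stability]:} \emph{There is a constant $\gamma$ such that $\Vert e\Vert_2\le\gamma\Vert d\Vert_2$ for all $d$ and all $N$.}

\medskip\noindent\textbf{Definition 2 [peak string stability]:} \emph{There is a constant $\gamma$ such that $\Vert e\Vert_\infty\le\gamma\Vert d\Vert_\infty$ for all $d$ and all $N$.}

\medskip
Definition 1 is the stronger of the two notions in \cite{FSa}. Definition 2 is the finite-gain form of the bounded-input bounded-output notion in \cite{FSb}, and is the one relevant to collisions. Throughout, $C$ denotes a universal constant that may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$.

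\subsection{Constraints on controller design}

Vehicle $i\ge1$ measures $e_i$ exactly, and nothing else. The measurement becomes usable after a reaction time, which we take as the unit of time.

A \emph{network} is a directed graph on $\{1,\dots,N\}$ whose links have positive integer latencies. A link transmits any data without error. We always include the links $i-1\to i$ with latency $1$, since a vehicle can already signal to its follower by moving. Let $\rho(j,i)$ be $1$ plus the smallest total latency of a path from $j$ to $i$, or $\infty$ if there is no path. This is the time that vehicle $i$ needs to learn about gap $j$. We have $\rho(i,i)=1$ and
\begin{equation}\label{eq:tri}
\rho(j,i)\le\rho(j,m)+\rho(m,i)-1\,,\qquad \rho(j,i)\le i-j+1\ \text{ for } j\le i\,.
\end{equation}
We set $\rho(j,0)=\infty$, because the leader reacts to nothing.

The \emph{data} of vehicle $i$ at time $t$ are the signals $e_j$ up to the times $t-\rho(j,i)$, for all $j$. A controller is \emph{admissible} if each $u_i(t)$ is a function of $t$ and of these data, and $u$ is locally integrable. It may be nonlinear, time-varying, different on each vehicle, and designed for the given network. Since $\rho\ge1$, the closed loop has a unique solution. We call a linear controller \emph{stabilizing} if, for the given $N$ and $d=0$, the errors and inputs decay exponentially from any initial condition.

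Let $\Gamma_2$ and $\Gamma_\infty$ be the infima, over admissible controllers, of the gain from $d$ to $e$ in the two norms. Given one network for each $N$, Definition 1 or 2 can be met exactly when $\Gamma_2$ or $\Gamma_\infty$ stays bounded. One of our lower bounds needs the following assumption.

\medskip\noindent\textbf{Assumption 1 [direction of information]:} \emph{$\rho(i,j)\ge\rho(j,i)$ whenever $1\le j<i$.}

\medskip
It holds for every unidirectional network, where all links point away from the leader, and for every symmetric network.

We also consider two shared channels, operated in time slots $[n,n+1)$.
\newline - On a \emph{common bus of width $B$}, the vehicles have two-way links to their neighbors, so that $\rho(j,i)=|i-j|+1$. At the start of each slot, every follower also computes a real priority and a packet of unlimited size from all that it knows. The $B$ highest priorities win, with ties broken by index. The winners, their priorities and their packets are known to all at the end of the slot. This covers fixed schedules as well as event-driven arbitration.
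\newline - On a \emph{segmented bus}, the followers are divided in each slot into disjoint segments of consecutive vehicles, according to a schedule fixed in advance. In each segment, one vehicle may send one symbol, which the segment receives at the end of the slot. There are no other links. Thus at most one symbol per slot passes any point of the chain.

\section{Summary of results}\label{sec:res}

Table 1 places our results next to the closest known ones. The proofs are in the appendix.

\begin{table}[ht]
\caption{known results and \emph{results of this paper}, for constant spacing and gap measurements.}
\begin{tabular}{|p{38mm}|p{66mm}|p{42mm}|}
\hline
\cite{SPH} & identical linear controllers, no messages & Def.1 fails\\
\cite{FSa} & identical linear controllers, imperfect scalar messages to the follower & Def.1 fails\\
\cite{FSb} & identical discrete-time controllers, links of bounded range & Def.1 and Def.2 fail\\
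\hline
\emph{Theorem 1} & \emph{any network satisfying Assumption 1} & $\Gamma_2\asymp\Lambda_2$, see \eqref{eq:L2}\\
\emph{Theorem 2} & \emph{any network} & $\Gamma_\infty\asymp\Lambda_\infty$, see \eqref{eq:Linf}\\
\hline
\emph{Theorem 3} & \emph{common bus of width $B\le N$} & $\Gamma_2\asymp\Gamma_\infty\asymp\sqrt{N/B}$\\
\emph{Theorem 4a} & \emph{segmented bus, real symbols} & \emph{Def.1 and Def.2 hold}\\
\emph{Theorem 4b} & \emph{segmented bus, one-bit symbols, known bound on $\Vert d\Vert_\infty$} & \emph{errors bounded uniformly in $N$}\\
\hline
\end{tabular}
\end{table}

For the $(L_2,l_2)$ gain, the relevant quantity is
\begin{equation}\label{eq:L2}
\Lambda_2=\max_{1\le j\le i\le N}\ \frac{\rho(j,i)^2}{\min\{\,i-j+1,\ \sqrt{ij}\,\}}\;.
\end{equation}

\noindent\textbf{Theorem 1:} \emph{On every network there is a stabilizing, unidirectional, linear time-invariant admissible controller with $\Vert e\Vert_2\le C\Lambda_2\Vert d\Vert_2$. Under Assumption 1, every admissible controller has gain at least $\Lambda_2/41$, so that $\Gamma_2\asymp\Lambda_2$.}

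\medskip
The two terms in the denominator have different origins. A disturbance that goes unnoticed for a time $\rho$ causes a displacement of order $\rho^2$, which can at best be shared among $i-j+1$ gaps. The term $\sqrt{ij}$ appears because a disturbance on the first $j$ vehicles has little energy but must be followed by the whole chain. The control law that we construct for vehicle $i$ depends only on $i$ and on an upper bound for $\Lambda_2$, so vehicles can be added without retuning as long as this bound holds.

For the peak gain, contributions from different time scales add up. For $0\le a<b\le N$, the \emph{interval} $(a,b]$ is the set of gaps $a+1,\dots,b$, which lie between vehicles $a$ and $b$. We call it \emph{$T$-blind} if it contains a gap $j$ with $\rho(j,a)\ge T$ and $\rho(j,b)\ge T$. Let $\nu(I,T)$ be the largest number of disjoint $T$-blind intervals inside an interval $I$. Then $\nu(I,1)=|I|$, and $\nu(I,T)=0$ for $T>N$. Define
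\begin{equation}\label{eq:Linf}
\Lambda_\infty=\max_{I}\ \frac1{|I|}\sum_{r\ge0}4^r\,\nu(I,2^r)\;.
\end{equation}

\noindent\textbf{Theorem 2:} \emph{On every network, every admissible controller has peak gain at least $\frac9{40}\Lambda_\infty$, and there is a stabilizing linear time-invariant admissible controller with $\Vert e\Vert_\infty\le C\Lambda_\infty\Vert d\Vert_\infty$. Thus $\Gamma_\infty\asymp\Lambda_\infty$.}

\medskip
On the networks covered by these theorems, nonlinear or time-varying control therefore gains at most a constant factor over heterogeneous linear control. The formulas simplify when latency is a power of distance.

\medskip\noindent\textbf{Corollary 1:} \emph{Let Assumption 1 hold, $N\ge2$ and $0<\alpha\le1$. Suppose that $\rho(j,i)/(i-j+1)^\alpha$ lies between two fixed positive constants for all $j\le i$. Then, with factors depending only on these constants and on $\alpha$,}
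$$\Gamma_2\asymp\begin{cases}1&\alpha\le1/4\\ N^{2\alpha-1/2}&\alpha>1/4\end{cases}
\qquad\qquad
\Gamma_\infty\asymp\begin{cases}1&\alpha<1/2\\ \log N&\alpha=1/2\\ N^{2\alpha-1}&\alpha>1/2\;.\end{cases}$$

Links of bounded range give $\alpha=1$, the case to which the known impossibility results belong. Few long links are needed to leave that case. Connect vehicle $k2^m$ to vehicle $(k+1)2^m$ with latency $\lceil2^{m/4}\rceil$, for all $k\ge1$ and $m\ge0$. This unidirectional network has fewer than $2N$ links and $\alpha=1/4$, so it allows both kinds of string stability.

In general, a network that allows one kind need not allow the other. For $1/4<\alpha<1/2$, only Definition 2 can be met. Conversely, link every $j$ to every $i>j$ with latency $\lceil\min\{i-j+1,\sqrt{ij}\}^{1/2}\rceil$. Then $\Lambda_2$ is bounded, but the rear half of the chain has $\alpha=1/2$, so $\Lambda_\infty$ is unbounded.

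We now turn to shared channels. A common bus reaches every vehicle in one slot, but few vehicles can use it at a time.

\medskip\noindent\textbf{Theorem 3:} \emph{On a common bus of width $1\le B\le N$, the optimal gains over all deterministic controllers and priority rules satisfy $\Gamma_2\asymp\Gamma_\infty\asymp\sqrt{N/B}$. This order is attained with a fixed periodic schedule.}

\medskip
The outcome changes once different parts of the chain may use the bus at the same time.

\medskip\noindent\textbf{Theorem 4:} \emph{Consider the chain \eqref{eq:plant} with a segmented bus, for any $N$.
\newline\textbf{\emph{(a)}} If a symbol is one real number, there are a periodic schedule and a stabilizing linear sampled-data controller for which both $\Vert e\Vert_2\le C\Vert d\Vert_2$ and $\Vert e\Vert_\infty\le C\Vert d\Vert_\infty$.
\newline\textbf{\emph{(b)}} If a symbol is one bit, then for each $\bar d>0$ there are a periodic schedule and a quantized controller for which $\Vert d\Vert_\infty\le\bar d$ implies $\Vert e\Vert_\infty\le C\bar d$.}

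\medskip
The controller bisects the chain repeatedly. For each block, it computes from the gaps how far the middle vehicle lies from the position interpolated between the two end vehicles. It corrects this offset by a feedback loop whose action is spread over the block. A block of $n$ vehicles is updated with a period of about $n^{1/8}$, up to logarithmic factors. This is slow enough for all block sizes to share the bus, and fast enough for their errors to be summable. Messages travel in both directions inside a block, and the leader remains uncontrolled.

\section{Conclusion}

With constant spacing and gap measurements only, the achievable string stability gain is set by how latency grows with distance. Theorems 1 and 2 give this dependence up to constants. Theorem 4 shows that the necessary latencies can be reached without increasing the traffic at any point of the chain.

The results have limits. Both buses assume that a signal crosses the platoon within one slot, and our constants are not optimized. Sensors are exact and links are error-free, so the uncertain analog channels of \cite{FSa} are not covered. Like the standard definitions, we put no limit on the inputs; for the controller of Theorem 4, our proof only bounds their peak by a multiple of $\log N$. The effect of input saturation remains open, as does a formula for $\Gamma_2$ without Assumption 1.

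\appendix
\section{Proofs}

All lower bounds rest on Lemma 1. The upper bounds in Theorems 1--3 rest on Lemma 2.

\medskip\noindent\textbf{Lemma 1:} \emph{Fix an admissible controller. Suppose that two disturbances give the same $w_j(t)$, except possibly for $j\in J$ and $t\ge t_0$, where $t_0\ge0$. Then the data and the input of vehicle $i$ are the same for both up to time $\sigma_i=t_0+\min_{j\in J}\rho(j,i)$.}

\medskip\noindent\textbf{Proof:} We show by induction on $n$ that each $e_i$ is the same for both disturbances up to time $\min\{n,\sigma_i-1\}$. This is clear for $n=0$. Suppose it holds for $n$. By \eqref{eq:tri}, $\sigma_i\le\sigma_m-1+\rho(m,i)$ for all $m$. Hence the data of vehicle $i$, and therefore $u_i$, agree up to time $\min\{n+1,\sigma_i\}$. Moreover $\sigma_{i-1}\ge\sigma_i-1$, and $\sigma_i-1=t_0$ for $i\in J$. So the right side of \eqref{eq:gap} agrees up to time $\min\{n+1,\sigma_i-1\}$, which completes the induction. The claim on the data was obtained along the way. \hfill$\square$

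\medskip\noindent\textbf{Lemma 2:} \emph{Let $D_0,\dots,D_R$ be real matrices of size $N+1$, with $D_0$ the identity. Suppose that, identically in $d\in\mathbb R^{N+1}$,
\newline (i) $(D_rd)_0=d_0$ for all $r$, and $(D_Rd)_i=d_0$ for all $i$;
\newline (ii) $(D_rd)_i-d_i$ is a linear combination of those $w_j$ for which $\rho(j,i)\le2^{r+2}$.
\newline Then there is a stabilizing linear time-invariant admissible controller with
\begin{equation}\label{eq:lem2}
\Vert e\Vert_2\le C\max_r\,4^r\Vert\nabla D_r\Vert\;\Vert d\Vert_2\,,\qquad
|e_i(t)|\le C\sum_r4^r\,|(\nabla D_r)_i|_1\;\Vert d\Vert_\infty\,.
\end{equation}
Here $\Vert\cdot\Vert$ is the spectral norm and $|(\nabla D_r)_i|_1$ is the absolute sum of row $i$.}

\medskip
One may think of $(D_rd)_i$ as the acceleration that vehicle $i$ follows at time scale $2^r$.

\medskip\noindent\textbf{Proof:} Let
$$\Pi(s)=e^{-s}\,\frac{1+6s+\frac{31}2s^2}{(1+s)^5}\,,\qquad G(s)=\frac{1-\Pi(s)}{s^2}\,.$$
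The numerator in $\Pi$ is the Taylor polynomial of $e^s(1+s)^5$, so $\Pi(s)=1+O(s^3)$. Hence $G$ has a bounded, exponentially decaying impulse response, and $|G(\mathrm i\omega)|\le C\min\{|\omega|,\omega^{-2}\}$. With $T_r=2^{r+2}$, take
\begin{equation}\label{eq:ctrl}
u=\sum_{r=1}^R\Pi(T_rs)\,(D_r-D_{r-1})\,d\,.
\end{equation}

\emph{Admissibility.} By (i), $u_0=0$. By (ii), term $r$ of $u_i$ involves only signals $w_j=s^2e_j-u_{j-1}+u_j$ with $\rho(j,i)\le T_r$. By \eqref{eq:tri}, the data of vehicle $i$ at time $t$ determine $e_j$, $u_j$ and $u_{j-1}$ up to time $t-\rho(j,i)$. The filter $\Pi(T_rs)$ contains a delay $T_r$, and $s^2\Pi(T_rs)$ is stable and strictly proper. So \eqref{eq:ctrl} defines an admissible controller, recursively in time.

\emph{Gain.} By (i), every component of $d+\sum_r(D_r-D_{r-1})d$ equals $d_0$. Since $s^2e=\nabla(u+d)$, we get
\begin{equation}\label{eq:err}
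e=-\sum_{r=1}^RT_r^2\,G(T_rs)\,\nabla(D_r-D_{r-1})\,d\,.
\end{equation}
The first bound in \eqref{eq:lem2} follows from Parseval's identity and $\sum_r|G(\mathrm iT_r\omega)|\le C$. The second follows because the impulse response of $G(T_rs)$ has the same $L_1$ norm for all $r$.

\emph{Stability.} Let $\hat e_i$ be component $i$ of the right side of \eqref{eq:err}. It is the output of stable filters driven by signals $w_j$ with $\rho(j,i)\le T_R+1$. So vehicle $i$ can compute it with some finite delay $\theta_i\ge1$. Add to $u_i$ the term $k_i(s)e^{-\theta_is}(e_i-\hat e_i)$, where $k_i$ is a strictly proper controller stabilizing $e^{-\theta_is}/s^2$, for instance a slow filtered PD controller.

The $w_j$ are still computed from \eqref{eq:gap}, using the total inputs. From rest, the added term is then zero and \eqref{eq:err} is unchanged. From any other initial condition with $d=0$, the outputs of the filters driven by $w$ decay exponentially. They enter a triangular interconnection of $N$ stable loops, so $e$ and $u$ decay exponentially too. \hfill$\square$

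\medskip\noindent\textbf{Proof of Theorem 1:} \emph{Lower bound.} Consider a controller with finite gain $\gamma$. For $d=0$ it gives $e=0$, hence $x=0$ and $u=0$.

Let $E$ be a set of vehicles. Its \emph{boundary} consists of the gaps between a member and a non-member. Let $a<b$ be two vehicles, exactly one of them in $E$, such that $\rho(j,a)\ge T$ and $\rho(j,b)\ge T$ for every boundary gap $j$. Apply $d_i(t)=1$ for $i\in E$ and $0\le t\le T$, and zero otherwise. By Lemma 1, $u_a=u_b=0$ on $[0,T]$. So the errors in $(a,b]$ add up to $\pm t^2/2$ on $[0,T]$, and by Cauchy--Schwarz $\Vert e\Vert_2^2\ge T^5/(20(b-a))$. Since $\Vert d\Vert_2^2=|E|\,T$,
\begin{equation}\label{eq:low}
\gamma\ge\frac{T^2}{\sqrt{20\,(b-a)\,|E|}}\;.
\end{equation}

Fix $j\le i$. The choice $E=\{0,\dots,j-1\}$, $a=0$, $b=i$ gives $\gamma\ge\rho(j,i)^2/\sqrt{20\,ij}$. In particular $\gamma\ge1/\sqrt{20}$, from $i=j=1$. It remains to show that $\gamma\ge\rho(j,i)^2/(9\sqrt{20}\,(i-j+1))$, and we may assume $\rho(j,i)\ge4$.

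Let $T=\lceil\rho(j,i)/3\rceil\ge2$. As $m$ runs from $j$ to $i$, the integer $\rho(j,m)$ starts at $1$ and increases by at most $1$ per step. Let $a<q<b$ be the first indices at which it equals $T$, $2T-1$ and $3T-2$. Then $j<a$ and $b\le i$. By \eqref{eq:tri}, $\rho(a,q)\ge T$ and $\rho(q,b)\ge T$. By Assumption 1, also $\rho(q,a)\ge T$. So \eqref{eq:low} applies to $E=\{j,\dots,q-1\}$, whose boundary gaps are $j$ and $q$, and gives the claim. Finally $9\sqrt{20}<41$.

\smallskip\emph{Upper bound.} Let $\Lambda\ge\Lambda_2$. We construct matrices for Lemma 2 with $4^r\Vert\nabla D_r\Vert\le C\Lambda$. If $r=0$ or $4^r<\Lambda$, the identity will do, since $\Lambda_2\ge1$.

Otherwise, let $\ell=2^K$ be the largest power of two not exceeding $4^r/\Lambda$. Set $(D_rd)_i=d_0$ for $i<\ell$. For large $r$ this defines all rows and gives (i). If $\ell\le N$, let $A_k$ be the mean of $d_0,\dots,d_{2^k-1}$, and let $g_k=A_{k-1}-A_k$ for $1\le k\le K$. For $i\ge\ell-1$, set
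$$(D_rd)_i=\frac1\ell\sum_{m=i-\ell+1}^{i}d_m\;+\;\sum_{k=1}^K\max\Big\{0,\;1-\frac{2^k(i-\ell+1)}{\ell^2}\Big\}\,g_k\,.$$
The two definitions agree at $i=\ell-1$, because $A_K+\sum_kg_k=d_0$.

We check (ii). For $i<\ell$, the difference $d_0-d_i$ involves only gaps $j\le i$ with $i-j+1\le\ell$. The same holds for the moving average minus $d_i$. The term $g_k$ involves gaps $j<2^k$ and occurs only for $i\le2\ell^2/2^k$, so that $ij\le2\ell^2$. In all cases $j\le i$, and \eqref{eq:L2} gives $\rho(j,i)^2\le2\Lambda\ell\le4^{r+2}$.

We now bound the norm. Component $i$ of $\nabla D_rd$ vanishes for $i<\ell$. For $i\ge\ell$ it equals
$$\frac{d_{i-\ell}-d_i}{\ell}+\frac1\ell\sum_{k=1}^K2^{k/2}g_k\;f_k(i-\ell+1)\,,$$
where $f_k$ is the indicator of $\{1,\dots,\ell^2/2^k\}$, normalized in $l_2$. The Gram matrix $\langle f_k,f_{k'}\rangle=2^{-|k-k'|/2}$ has bounded row sums, hence bounded norm. The numbers $2^{k/2}g_k$ are the coefficients of $d$ on distinct orthonormal Haar vectors, so $\sum_k2^kg_k^2\le\sum_id_i^2$. Therefore $\Vert\nabla D_r\Vert\le C/\ell\le C\Lambda\,4^{-r}$, and Lemma 2 concludes. \hfill$\square$

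\medskip\noindent\textbf{Proof of Theorem 2:} \emph{Lower bound.} Fix an interval $I$ and a controller with finite gain.

We first select a nested family of blind intervals. Going from large $r$ down to $r=0$, take $\nu(I,2^r)$ disjoint $2^r$-blind intervals in $I$. Discard those that meet a previously kept interval without being contained in it. Keep the others, give them \emph{rank} $r$, and let $n_r$ be their number. Each kept interval causes at most two discards at each lower rank. So $\nu(I,2^r)\le n_r+2\sum_{r'>r}n_{r'}$, which gives
\begin{equation}\label{eq:kept}
\sum_r4^r\nu(I,2^r)\le\frac53\sum_r4^rn_r\,.
\end{equation}
If two kept intervals meet, their ranks differ and the one of higher rank contains the other. The same interval may be kept with several ranks.

Fix a final time $t_*\ge N$. Let $(a,b]$ be kept with rank $r$, and let $j$ be a gap that makes it blind. To \emph{push} it means to add $1$ to $d_0,\dots,d_{j-1}$ during the window $[t_*-2^r,\,t_*-2^{r-1})$. This changes only $w_j$. By Lemma 1, it leaves $u_a$ and $u_b$ unchanged up to time $t_*$, whatever the rest of the disturbance is. Hence it increases $\sum_{i\in(a,b]}e_i(t_*)=x_a(t_*)-x_b(t_*)$ by exactly $\frac384^r$.

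We build a disturbance step by step. We maintain an interval $J$, a family $\mathcal F$ of kept intervals inside $J$, and the number
$$\Phi=\frac1{|J|}\Big(\sum_{i\in J}e_i(t_*)+\frac38\sum_{F\in\mathcal F}4^{\mathrm{rank}(F)}\Big)\,.$$
Start with $d=0$, $J=I$ and all kept intervals.
\newline - If $J$ belongs to $\mathcal F$, push it with its highest rank and remove that copy from $\mathcal F$. This leaves $\Phi$ unchanged, and all remaining members have lower rank.
\newline - Otherwise, partition $J$ into the maximal members of $\mathcal F$ and single gaps. Give each part the members of $\mathcal F$ that it contains. Then $\Phi$ is a weighted average of its values on the parts. Pass to a part on which it is at least as large.

The process ends with a single gap $J=\{i\}$ and $\mathcal F$ empty, so that $\Phi=e_i(t_*)$. The pushes have distinct ranks, hence disjoint windows, and $\Vert d\Vert_\infty\le1$. By \eqref{eq:kept}, the initial value of $\Phi$ was at least $\frac9{40}|I|^{-1}\sum_r4^r\nu(I,2^r)$. Maximizing over $I$ gives the lower bound.

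\smallskip\emph{Upper bound.} We construct $D_r$ for $r\ge1$ in four steps. Put $T=2^r$. We say that vehicle $i$ \emph{hears} gap $j$ if $\rho(j,i)<T$, and ``blind'' means $T$-blind.

\emph{Step 1: a reference vehicle.} Suppose that there is no blind interval between vehicles $a\le b$. We claim that some $m\in\{a,\dots,b\}$ has the following property: $\rho(j,i)<2T$ for every $i\in\{a,\dots,b\}$ and every gap $j$ between $i$ and $m$. If $a=0$, we can take $m=0$.

Indeed, each gap $j\in(a,b]$ is heard by all of $a,\dots,j-1$ or by all of $j,\dots,b$. Let $j_*$ be the first gap of the second kind, or $j_*=b+1$ if there is none, and put $m=j_*-1$. A vehicle $i<m$ hears all gaps in $(i,m]$. For $i>m$, consider a gap $j\in(m,i]$. If it is of the second kind, then $i$ hears it. Otherwise $j>j_*$, vehicle $j_*$ hears gap $j$, and vehicle $i$ hears gap $j_*$. Then \eqref{eq:tri} gives $\rho(j,i)<2T$. The leader hears nothing, so $a=0$ gives $m=0$.

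\emph{Step 2: cutting the chain.} Let $b_0=0$, and let $b_l$ be the smallest $b$ such that $(b_{l-1},b]$ contains a blind interval. This defines $b_1<\dots<b_L$, with $L\ge0$. Step 1 applies to the stretches $\{b_{l-1},\dots,b_l-1\}$ for $l\le L$, and to $\{b_L,\dots,N\}$. It gives references $m_1=0,m_2,\dots,m_{L+1}$. Vehicle $b_l$ belongs to stretch $l+1$ and directly follows stretch $l$. Hence every gap $j$ between $m_l$ and $m_{l+1}$ has $\rho(j,b_l)\le2T$, and so $\rho(j,i)<3T$ for every vehicle $i$ that hears gap $b_l$.

\emph{Step 3: changing reference gradually.} For $1\le l\le L$, let $p_l$ be the last vehicle in $\{b_{l-1},\dots,b_l-1\}$ that does not hear gap $b_l$, or $p_l=b_{l-1}$ if all hear it. For $l<L$, let $q_l$ be the first vehicle in $\{b_l,\dots,b_{l+1}\}$ that does not hear gap $b_l$, or $q_l=b_{l+1}$ if all hear it. Let $q_L$ be the first vehicle in $\{b_L,\dots,N\}$ that does not hear gap $b_L$, if there is one. We call $Z_l=(p_l,q_l]$ a \emph{zone}.

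Each zone contains a blind interval, because it is blind itself or it contains $(b_{l-1},b_l]$ or $(b_l,b_{l+1}]$. Zones whose indices have the same parity are disjoint. Therefore any interval $I$ contains at most $2\nu(I,2^r)$ zones.

Let $\pi_{r,l}$ be a probability vector on $Z_l$, to be chosen in Step 4, and put $\eta_l(i)=\sum_{j\le i}\pi_{r,l}(j)$. If $q_L$ does not exist, put $\pi_{r,L}=0$ and $\eta_L=0$. Define
$$(D_rd)_i=d_0+\sum_{l=1}^L\eta_l(i)\,(d_{m_{l+1}}-d_{m_l})\,.$$
Condition (i) holds, since $\eta_l(0)=0$ and since $L=0$ when $2^r>N$. For (ii), let $m$ be the reference of the stretch containing $i$. Then
$$(D_rd)_i-d_i=(d_m-d_i)+\sum_l\big(\eta_l(i)-\mathbf 1_{i\ge b_l}\big)(d_{m_{l+1}}-d_{m_l})\,.$$
By construction, the coefficient of term $l$ vanishes unless $i$ hears gap $b_l$. Steps 1 and 2 thus give (ii). Moreover $|(\nabla D_r)_i|_1\le2\sum_l\pi_{r,l}(i)$.

\emph{Step 4: sharing the gaps among scales.} We choose all the vectors $\pi_{r,l}$ together, so that
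\begin{equation}\label{eq:flow}
\sum_{r\ge1}\sum_l4^r\,\pi_{r,l}(i)\le2\Lambda_\infty\qquad\text{for every gap } i\,.
\end{equation}
This is a transportation problem. Each zone of scale $r$ distributes a mass $4^r$ over its gaps, and each gap has capacity $2\Lambda_\infty$. By the max-flow min-cut theorem, it is feasible if, for every set $X$ of gaps, the zones contained in $X$ have total mass at most $2\Lambda_\infty|X|$. Each such zone lies in one maximal interval $I$ of $X$. By Step 3, the zones in $I$ have mass at most $2\sum_r4^r\nu(I,2^r)\le2\Lambda_\infty|I|$. So \eqref{eq:flow} can be met.

The term $r=0$ in \eqref{eq:lem2} contributes $2\le2\Lambda_\infty$, and Lemma 2 concludes. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary 1:} With $n=i-j+1$ we have $\min\{n,\sqrt{ij}\}\ge\sqrt n$, with equality for $j=1$. So $\Lambda_2$ is of order $\max_{n\le N}n^{2\alpha-1/2}$.

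Next, there are constants $c_1,c_2>0$ such that every $T$-blind interval has length at least $c_1T^{1/\alpha}$, and every interval of length at least $c_2T^{1/\alpha}$ is $T$-blind. For the second statement, take the middle gap and use Assumption 1. Thus $\nu(I,T)\le|I|/(c_1T^{1/\alpha})$, and $\nu(I,T)$ is of this order when $|I|\ge c_2T^{1/\alpha}$. Hence $\Lambda_\infty$ is of the order of $\sum2^{(2-1/\alpha)r}$, summed over $1\le2^r\le N^\alpha$. Theorems 1 and 2 conclude. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 3:} \emph{Upper bound.} Let $g=\lceil\sqrt{N/B}\,\rceil$. In even slots, the vehicles whose index is a multiple of $g$ take turns, $B$ at a time. In odd slots, the vehicles whose index is a power of two not exceeding $g$ take turns. Each sends all that it knows. This emulates links from these vehicles to all later ones, with latencies at most $2g+1$ and $2\log_2g+3$ respectively.

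In the emulated network, for $j\le i$, we have $\rho(j,i)\le\min\{i-j+1,\,3g+1\}$. For $j\le g/2$ we also have $\rho(j,i)\le j+2\log_2g+4$. Together these give $\rho(j,i)\le Cg^{2/3}j^{1/3}$ for all $j\le i$. Hence $\rho^2\le Cg\,(i-j+1)$ and $\rho^2=\rho^{1/2}\rho^{3/2}\le Cg\sqrt{ij}$, so $\Lambda_2\le Cg$.

Also $\nu(I,T)\le|I|/T$, and $\nu(I,T)=0$ for $T>3g+1$, so $\Lambda_\infty\le Cg$. The controllers of Theorems 1 and 2 give the upper bounds.

\smallskip\emph{Lower bound.} No vehicle can react during the first time unit, so a disturbance on the leader bounds both gains below by a positive constant. We may therefore assume that $T=\lfloor\sqrt{N/(8B)}\rfloor\ge1$.

For $k=0,\dots,2BT-1$, choose a sign $\xi_k=\pm1$. During $[0,T]$, apply $d_i=\xi_k$ to the vehicles with $(4k+1)T\le i<(4k+3)T$, and apply no other disturbance. Then $w_j\neq0$ only at odd multiples of $T$.

Suppose that the outcomes of the slots are prescribed in advance. The controller is then admissible for $\rho(j,i)=|i-j|+1$. By Lemma 1, up to time $T$, the data of each vehicle depend on at most one sign. For a vehicle whose index is an even multiple of $T$, they depend on no sign.

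We claim that, for $n\le T$, fixing at most $Bn$ signs makes the outcomes of the first $n$ slots independent of the other signs. Suppose this holds for some $n<T$. Then each vehicle's priority and packet at time $n$ depend on at most one sign. Take the highest priority over all vehicles and all values of the free signs, with ties broken by index. Fix the sign on which that vehicle depends so that this priority occurs. The vehicle now wins, with a known priority and packet, whatever the other signs are. Repeating this among the remaining vehicles determines all $B$ winners and proves the claim for $n+1$.

After $T$ slots, at least $BT$ signs are still free. For each of them,
$$x_{(4k+2)T}(t)-x_{4kT}(t)=F_k(t)+\xi_k\,t^2/2\qquad\text{on }[0,T]\,,$$
where $F_k$ does not depend on any free sign. Choose $\xi_k$ so that $\xi_k\int_0^TF_k(t)\,t^2\,dt\ge0$. The square of the left side then has integral at least $T^5/20$, and the left side is a sum of $2T$ spacing errors up to sign. These sets of gaps are disjoint, so $\Vert e\Vert_2^2\ge BT^5/40$ and $\Vert e\Vert_\infty\ge T/\sqrt{80}$. Since $\Vert d\Vert_2^2=4BT^3$ and $\Vert d\Vert_\infty=1$, both gains are at least $T/\sqrt{160}$. \hfill$\square$

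\medskip\noindent\textbf{Proof of Theorem 4:} \emph{Coordinates.} We use the hierarchical basis of piecewise linear functions (see \cite{Ys}). Let $K=\lceil\log_2N\rceil$ and give $(0,N]$ level $K$. Split each interval $I=(a,b]$ of level $k$ and length at least $2$ at $m=\lfloor(a+b)/2\rfloor$, into two intervals of level $k-1$. We call each interval that is split a \emph{block}, and set
$$c_I(y)=y_m-\frac{(b-m)\,y_a+(m-a)\,y_b}{b-a}\,.$$
Let $\phi_I$ be the hat function that equals $1$ at $m$, vanishes at $a$, at $b$ and outside, and is linear in between. We add one more block, a copy of $(0,N]$ of level $K+1$, with $c_I(y)=y_N-y_0$ and $\phi_I(i)=i/N$. Successive linear interpolation shows that every vector $y$ has the unique expansion $y_i=y_0+\sum_Ic_I(y)\,\phi_I(i)$.

Blocks of the same level are disjoint. A block of level $k\le K$ has length between $2^{k-1}$ and $2^k$. For every level $k\le K+1$, it follows that $\nabla\phi_I$ is supported on the at most $2^k$ gaps of $I$, and $|\nabla\phi_I|\le2^{2-k}$. Furthermore $c_I(x)=\sum_{j\in I}\lambda_{I,j}\,e_j$, with known weights $|\lambda_{I,j}|\le1$.

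We apply $u=\sum_Iv_I\,\phi_I$, so that $u_0=0$. Writing $c_I$ for $c_I(x)$, we obtain the decoupled system
\begin{equation}\label{eq:dec}
\ddot c_I=v_I+c_I(d)\,,\qquad e=\sum_Ic_I\,\nabla\phi_I\,.
\end{equation}

\emph{Schedule.} Write $k=8a+b$ with $0\le b<8$. Give level $k$ the slots $n\equiv2^a(2b+1)$ modulo $P_k=2^{a+4}$. Different levels get disjoint slots, and $P_k\le16\cdot2^{k/8}$. Suppose that each number sent at level $k$ takes $s_k$ symbols, and let $\tau_k=(k+1)\,s_kP_k$.

At each multiple of $\tau_k$, every vehicle $j$ in a block $I$ of level $k$ samples $\lambda_{I,j}e_j$. These numbers are added along a binary tree in $k$ rounds. In round $p$, the segments are consecutive groups of at most $2^p$ vehicles of $I$, and one partial sum is sent in each. The vehicle holding the total $c_I$ computes the next value of $v_I$ and sends it to all of $I$ in one more round. All blocks of level $k$ do this in parallel, within one period $\tau_k$.

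\emph{One loop.} Consider $\ddot c=v+\delta$, with $c_n=c(n\tau)$ and $v=v_n$ on $[n\tau,(n+1)\tau)$. The schedule allows the law
\begin{equation}\label{eq:loop}
v_n=-2v_{n-1}-\tfrac54v_{n-2}-\frac{7c_{n-1}-5c_{n-2}}{2\tau^2}+\varepsilon_n\,,
\end{equation}
where $\varepsilon_n$ stands for rounding errors. The plant gives $c_{n+1}-2c_n+c_{n-1}=\tau^2\big(\frac12(v_n+v_{n-1})+\delta_n\big)$, where $\delta_n$ is the average of $\delta$ over $[(n-1)\tau,(n+1)\tau]$ with triangular weight. Let $z$ be the one-step delay. From the identity
$$(1-z)^2\big(1+2z+\tfrac54z^2\big)+\tfrac14z^2(1+z)(7-5z)=1$$
we get, for the sampled sequences,
$$c/\tau^2=z\big(1+2z+\tfrac54z^2\big)\delta+\tfrac12z(1+z)\,\varepsilon\,,\qquad v=-\tfrac12z^2(7-5z)\,\delta+(1-z)^2\varepsilon\,.$$
So all closed-loop poles are at the origin. Between samples, $c$ differs from its linear interpolation by at most $\tau\int_{n\tau}^{(n+1)\tau}|v+\delta|\,dt$. Hence
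\begin{equation}\label{eq:one}
\tau^{-2}\Vert c\Vert_\infty+\Vert v\Vert_\infty\le C\big(\Vert\delta\Vert_\infty+\Vert\varepsilon\Vert_\infty\big)\,,\qquad
\Vert c\Vert_2\le C\tau^2\Vert\delta\Vert_2\ \text{ if }\varepsilon=0\,.
\end{equation}

(a) Take $s_k=1$ and $\varepsilon=0$. Each $c_I(d)$ involves at most three vehicles, with coefficients at most $1$ in absolute value. Each vehicle is involved in at most two blocks per level. Summing \eqref{eq:dec} level by level and using \eqref{eq:one} gives
$$\Vert e\Vert_2\le C\sum_{k\ge1}\tau_k^2\,2^{-k/2}\,\Vert d\Vert_2\,,\qquad
\Vert e\Vert_\infty\le C\sum_{k\ge1}\tau_k^2\,2^{-k}\,\Vert d\Vert_\infty\,.$$
Both series converge, because $\tau_k^2\le C(k+1)^22^{k/4}$.

(b) Rescale so that $\bar d=1$, and take $s_k=2k+\beta$ with an integer $\beta\ge1$ to be fixed. At level $k$, each vehicle rounds $\lambda_{I,j}e_j$ to the nearest multiple of $2^{-k}$, and the sums are formed exactly. The total then differs from $c_I$ by at most $1/2$. Each $v_n$ is rounded to the nearest integer, and the rounded values are used in \eqref{eq:loop}. Thus $|\varepsilon_n|\le\frac12+3/\tau_k^2\le1$.

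First suppose that the words sent may have any length. By \eqref{eq:dec} and \eqref{eq:one}, there is a universal constant $C_1$ such that $|v_I|\le C_1$ and $\Vert e\Vert_\infty\le C\sum_k\tau_k^22^{-k}\le C_1\beta^2$. Each partial sum at level $k$ is then $2^{-k}$ times an integer of absolute value at most $4^k(C_1\beta^2+1)$. Fix $\beta$ such that $2^{\beta-1}>C_1\beta^2+1$. Then every number sent fits in $s_k$ bits. The same trajectories are therefore produced on the one-bit bus, and $\Vert e\Vert_\infty\le C_1\beta^2$ for all $N$. \hfill$\square$

\end{document}
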